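# How Dense Is Too Dense for Network Empirical Likelihood?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The modified jackknife empirical likelihood of Matsushita and Otsu was designed for very sparse networks. We ask whether a sparse network can be too dense for it when several moments are used together. Consider a fixed, bounded, positive graphon with vanishing edge density, and connected motifs above their containment thresholds. We give one condition that is necessary and sufficient both for joint normality of the standardized moments and for consistency of the fully corrected jackknife covariance matrix. It implies Wilks' theorem. For trees, with average degree $d$ bounded away from zero, the condition is $d=o(n^{1/\gamma})$ for an explicit exponent $\gamma$. Under a curvature condition it is also necessary for Wilks' theorem. For paths with $1,\dots,k$ edges in a planted partition model, the threshold is $n^{1/k}$. For the test of block size in an identified block model, again under a curvature condition, we find a critical constant. Below it we obtain the null limit, and above it the statistic is undefined with probability tending to one. A recentered test of those restrictions that have a nondegenerate two-star component is Chi-squared from bounded degree up to $d=o(n)$.

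**KEYWORDS:** Goodness-of-fit methods; Jackknife; Network moments; Wilks' phenomenon

## 1. Introduction

Subgraph frequencies are the moments of a network (Bickel, Chen, and Levina 2011). Much work on inference for them seeks to lower the average degree at which a method remains valid. The vertex jackknife, for example, is conservative in general and consistent for counts when the network has enough edges (Lin, Lunde, and Sarkar 2020). Matsushita and Otsu (2023), hereafter MO, combined the jackknife empirical likelihood (JEL) of Jing, Yuan, and Zhou (2009) with the correction of Efron and Stein (1981), and reached bounded degree for acyclic motifs. They also stated vector versions, including an overidentification test for the number of blocks in a block model.

This article looks in the opposite direction: how large may the degree be? For one motif, it suffices that the edge density vanishes. For several motifs, the empirical likelihood examines every linear combination on its own scale. In a block model, some combinations are much less variable than any single moment, and these are exactly the overidentifying restrictions. As the degree grows, their Gaussian noise shrinks until a quadratic fluctuation of the block proportions is exposed. The Efron–Stein correction then subtracts more variance than is left.

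We make three contributions. First, for bounded positive graphons and connected motifs, we determine exactly when the moment vector is jointly normal and the corrected jackknife matrix is consistent. For trees, the answer is an explicit polynomial upper bound on the degree, whose exponent can be arbitrarily small. Second, under curvature conditions, we show that Wilks' theorem ends at this bound, and we describe the transition of the block size test. For MO's two-block moments and simulation design, the statistic ceases to exist at average degree $3.65\sqrt n$. Hence the vector result in their Section 2.4 and their Theorem 6 need an additional hypothesis. Third, we give a recentered test for the restrictions with a nondegenerate two-star component, which needs no upper bound beyond sparsity.

The closest general result is that of Chatterjee et al. (2025): a single subgraph count is asymptotically normal throughout the sparse range above its containment threshold. We show that this does not extend to standardized vectors, and we give the exact condition. The joint limit of Bickel, Chen, and Levina (2011) uses the common scale $\sqrt n$, so it is degenerate in the directions studied here. Non-Gaussian limits are known for dense graphons (Hladký, Pelekis, and Šileikis 2021; Bhattacharya, Chatterjee, and Janson 2023; Chatterjee, Dan, and Bhattacharya 2024). We find them at degree $n^{1/k}$ for every $k\ge2$.

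Our orthogonal decomposition and its Wiener chaos limit adapt Janson and Nowicki (1991) and Janson (1994). Singularity and curvature are known to disturb Chi-squared limits in other settings (Drton and Xiao 2016; Andrews and Mikusheva 2016). For block model tests based on estimated memberships, see Lei (2016) and Jin et al. (2025).

Section 2 presents the general results. Section 3 applies them to paths, stars, and block models. Section 4 works out MO's example, and Section 5 concludes. Proofs are in the Appendix.

## 2. Empirical Likelihood for Several Moments

For a graph $H$, let $v(H)$, $e(H)$, and $c(H)$ be its numbers of vertices, edges, and components. Isolated vertices are allowed.

**Assumption A.**

(i) $\xi_1,\dots,\xi_n$ are iid $U(0,1)$. Given them, the edge indicators $A_{ij}$, $i<j$, are independent with means $\rho w(\xi_i,\xi_j)$. The function $w$ is fixed, symmetric, bounded, and positive, and $\rho=\rho_n\to0$.

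(ii) $R_1,\dots,R_k$ are pairwise nonisomorphic connected graphs with at least one edge. Every nonempty subgraph $H$ of each $R_j$ satisfies $n^{v(H)}\rho^{e(H)}\to\infty$.

Put $d=n\rho$, which is proportional to the expected degree. For trees, the growth condition in (ii) holds whenever $\liminf d>0$.

Let $p_j=v(R_j)$, $p=\max_jp_j$, and $(n)_v=n(n-1)\cdots(n-v+1)$. The normalized moments are

$$
\widehat\theta_j=\frac1{(n)_{p_j}}\sum_\varphi\prod_{st\in E(R_j)}\frac{A_{\varphi(s)\varphi(t)}}{\rho},\qquad \theta=\mathbb E\widehat\theta ,
$$

where $\varphi$ runs over injections into $\{1,\dots,n\}$. In MO's notation, $\widehat\theta_j=\rho^{-e(R_j)}\widehat Q(R_j)$.

Let $\widehat\theta_{-D}$ be the estimator computed without the vertices in $D$. Define

$$
M_I=\sum_{D\subseteq I}(-1)^{|D|}(n-|D|)\widehat\theta_{-D},\qquad V_i=M_{\{i\}},
$$

$$
\widehat\Omega=\frac1{n^2}\sum_i(V_i-\widehat\theta)(V_i-\widehat\theta)^\top,\qquad
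\widetilde\Omega=\widehat\Omega-\frac1{n^2}\sum_{t=2}^p(-1)^t\sum_{|I|=t}M_IM_I^\top .\tag{1}
$$

The modified JEL statistic is

$$
\ell_m(\vartheta)=2\sup_\lambda\sum_i\log\Big[1+\lambda^\top\big\{V_i-\widehat\theta+\widehat\Omega^{1/2}\widetilde\Omega^{-1/2}(\widehat\theta-\vartheta)\big\}\Big].
$$

Any matrix square roots may be used, so the normalization by $\rho$ is immaterial. If $\widetilde\Omega$ is not positive definite, the statistic is undefined and we set $\ell_m=\infty$.

**Remark 1 (Truncated correction).** MO stop the sum in (1) at $t=p_j\wedge p_h$ in entry $(j,h)$. We use the full sum, which commutes with linear transformations. Remark 2 explains when our conclusions hold for their matrix too. We read the last coefficient $n-p$ in their formula for $M_{i_1\dots i_s}$ as $n-s$.

Let $\epsilon_{ij}=A_{ij}/\rho-w(\xi_i,\xi_j)$. A *kernel* for $H$ is a bounded function on $[0,1]^{V(H)}$ that integrates to zero in the variable of each isolated vertex. Write

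$$
U(H,f)=\frac1{(n)_{v(H)}}\sum_\varphi f(\xi_\varphi)\prod_{st\in E(H)}\epsilon_{\varphi(s)\varphi(t)},\qquad \sigma_H^2=n^{-v(H)}\rho^{-e(H)} .
$$

For a subgraph $H\subseteq R_j$, start from $\prod_{st\in E(R_j)\setminus E(H)}w(x_s,x_t)$. Integrate out the variables outside $V(H)$, and center in each isolated vertex of $H$. Sum over the copies of $H$ in $R_j$, and average over the automorphisms of $H$. This defines the $j$th coordinate of a vector kernel $f_H$, which does not depend on $n$. Set

$$
\Sigma_H=|\mathrm{Aut}(H)|\int f_Hf_H^\top\prod_{st\in E(H)}w(x_s,x_t)\,dx .
$$

**Proposition 1.** Under Assumption A,

$$
\widehat\theta-\theta=\sum_HU_H,\qquad U_H=U(H,f_H),\tag{2}
$$

where $H$ runs over the isomorphism classes of nonempty subgraphs of the motifs. The terms are centered and uncorrelated, and $\mathbb V(u^\top U_H)=\{1+o(1)\}\sigma_H^2u^\top\Sigma_Hu$ uniformly in $u$. Both of the matrices

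$$
\Omega_n=\sum_H\sigma_H^2\Sigma_H,\qquad \Omega_n^c=\sum_{H\text{ connected}}\sigma_H^2\Sigma_H
$$

are positive definite.

Thus positive definiteness for each large $n$, which MO assume, holds automatically.

### 2.1. General Motifs

The relevant quantity is the largest share of variance carried by disconnected subgraphs:

$$
\kappa_n=\max_{u\ne0}\frac{u^\top(\Omega_n-\Omega_n^c)u}{u^\top\Omega_nu}.
$$

**Theorem 1.** Under Assumption A, the following are equivalent:

(a) $\kappa_n\to0$;

(b) $\Omega_n^{-1/2}(\widehat\theta-\theta)\xrightarrow{d}N(0,I_k)$;

(c) $\Omega_n^{-1/2}\widetilde\Omega\,\Omega_n^{-1/2}\xrightarrow{p}I_k$.

When they hold, $\ell_m(\theta)\xrightarrow{d}\chi^2_k$.

### 2.2. Trees

Suppose that every $R_j$ is a tree. Then every $H$ is a forest, and $\sigma_H^2=n^{-c(H)}d^{-e(H)}$. Let $\Sigma_j$ be the sum of $\Sigma_H$ over trees with $j\ge0$ edges, so that $\Omega_n^c=\sum_j\Sigma_j/(nd^j)$. Define

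$$
N_j=\{u\in\mathbb R^k:\Sigma_iu=0\text{ for all }i<j\},\qquad r=\max\{j:N_j\ne\{0\}\}.
$$

Directions in $N_j$ have connected variance $O(1/(nd^j))$. Let $P_j$ be the orthogonal projection onto $N_j\cap N_{j+1}^\perp$. For $f_H\neq0$, put $j(H)=\max\{j:P_jf_H\ne0\}$. The critical exponent is

$$
\gamma=1\vee\max_{c(H)\ge2,\ f_H\ne0}\ \frac{j(H)-e(H)}{c(H)-1}.\tag{3}
$$

Let $H_{00}$ consist of two isolated vertices, and write $b=f_{H_{00}}$ and $\Delta=\Sigma_{H_{00}}$. The kernel $b$ measures the curvature of $\theta$ as a function of the distribution of the latent variables.

**Theorem 2.** Suppose Assumption A holds, the motifs are trees, and $\liminf d>0$.

(i) The conditions of Theorem 1 hold if and only if $d=o(n^{1/\gamma})$.

(ii) Suppose that $\gamma=j(H_{00})\ge2$. Then $\ell_m(\theta)\xrightarrow{d}\chi_k^2$ if and only if $d=o(n^{1/\gamma})$. If $d^\gamma/n\to\infty$, the probability that $\widetilde\Omega$ has a negative eigenvalue is eventually bounded away from zero.

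We always have $\gamma\le1\vee r$. A single tree has $r\le1$, so MO's scalar conclusion for trees is unaffected. The curvature condition in (ii) holds, with $\gamma=r$, whenever $r\ge2$ and $P_r\Delta P_r\neq0$.

**Remark 2 (MO's matrix).** For trees with $\liminf d>0$, truncation changes $\widetilde\Omega$ by $O_p(n^{-2}d^{-1})$. If $\gamma=r$, every statement about $\ell_m$, $T_n$, and definiteness in Theorems 2 and 3 therefore holds for MO's matrix as well. This covers Corollary 1 and Section 4. See Appendix A.7.

## 3. Applications

### 3.1. Paths and Stars

In this subsection Assumption A(i) holds and $\liminf d>0$. Let $\nu(x)=\int w(x,y)\,dy$.

**Corollary 1.** Let $R_j$ be the path with $j$ edges, for $j=1,\dots,k$ and $k\ge2$. Suppose that $\nu\equiv1$ and $w$ is not constant. Then $\gamma=r=k$, and

$$
\ell_m(\theta)\xrightarrow{d}\chi^2_k\quad\text{if and only if}\quad d=o(n^{1/k}).
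$$

This includes the balanced planted partition model. Already the edge and the two-star, taken together, lose their Chi-squared limit at $d\asymp\sqrt n$.

**Remark 3 (Community signal).** Let $\lambda_l$ be the eigenvalues of the operator with kernel $w-1$. The proof shows that, in the critical direction, the ratio of curvature variance to connected variance is $\sum_l(d\lambda_l^2)^k/n$. For two blocks, $d\lambda_1^2$ is the Kesten–Stigum signal-to-noise ratio. A comparison of its $k$th power with $n$ also governs community recovery from paths of length $k$ in Mossel, Neeman, and Sly (2018).

**Corollary 2.** Let $R_j$ be the star with $j$ edges, for $j=1,\dots,k$. If $w$ is not constant and $\nu$ takes at most $k/2$ values outside a null set, then $\ell_m(\theta)\xrightarrow{d}\chi_k^2$ if and only if $d=o(\sqrt n)$. For every other $w$, the limit is $\chi_k^2$ without further restriction on $d$.

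### 3.2. Stochastic Block Model

Let $w$ have $K\ge2$ blocks, with proportions $\pi$ and a symmetric matrix $S$ of values. We leave the scale of $S$ free, which amounts to treating the edge density as a parameter. Then $\eta=(\pi,S)$ has dimension $q=K-1+K(K+1)/2$. Let $\theta(\eta)$ be the implied moments, with Jacobian $G(\eta)$. MO's test statistic is

$$
T_n=\min_{\eta\in\Upsilon}\ell_m(\theta(\eta)).
$$

**Assumption B.** The motifs are $k>q$ trees and $\liminf d>0$. The set $\Upsilon$ is a compact set of parameters with positive entries. The true value $\eta_0$ is interior and is the only solution of $\theta(\eta)=\theta$ in $\Upsilon$. The matrix $G=G(\eta_0)$ has rank $q$.

Use coordinates $\pi=\pi_0+\Pi x$ with $x\in\mathbb R^{K-1}$, where $\Pi\Pi^\top=\mathrm{diag}(\pi_0)-\pi_0\pi_0^\top$. Let the $\mathbb R^k$-valued bilinear form $B$ be half the Hessian of $\theta$ in $x$ at $\eta_0$. Put $\beta(\eta)=\sum_a\pi_ab(a,a)$, with $b$ computed under $\eta$, and $\beta=\beta(\eta_0)$.

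We show in the Appendix that $N_2=\ker G^\top$. Overidentification therefore forces $r\ge2$.

**Theorem 3.** Suppose Assumptions A and B hold.

(i) If $d=o(n^{1/\gamma})$, then $T_n\xrightarrow{d}\chi^2_{k-q}$.

(ii) Let $j\ge2$ and $u\in N_j$, with $u^\top\Delta u>0$. If

$$
\liminf\frac{d^j}n>\frac{u^\top\Sigma_ju}{u^\top\Delta u},
$$

then $\widetilde\Omega$ has a negative eigenvalue with probability tending to one.

(iii) Suppose that $P_r\Delta P_r\ne0$. Let $\alpha_*$ be the minimum of $u^\top\Sigma_ru/u^\top\Delta u$ over $u\in N_r$ with $u^\top\Delta u>0$. If $d^r/n\to\alpha\in(0,\alpha_*)$, then $\widetilde\Omega$ is positive definite with probability tending to one, and

$$
T_n\xrightarrow{d}\chi^2_{k-q-\dim N_r}+\min_{y\in\mathbb R^{K-1}}\Big[|y|^2+\big\|\zeta-\sqrt\alpha\,P_r\{B(y,y)+\beta\}\big\|_\alpha^2\Big].\tag{4}
$$

Here $\zeta\sim N(0,P_r\Sigma_rP_r)$ is independent of the Chi-squared term, and $\|z\|_\alpha^2=z^\top\{P_r(\Sigma_r-\alpha\Delta)P_r\}^{+}z$, with $+$ denoting the Moore–Penrose inverse.

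Under the condition in (iii), parts (ii) and (iii) make $\alpha_*$ a sharp threshold for the existence of the statistic.

Part (ii) applies with $j=2$ whenever the motifs include the stars with $1,\dots,2K$ edges; see the proof of Corollary 2. Every such test satisfying Assumption B is thus asymptotically undefined once $d/\sqrt n$ exceeds a constant.

**Remark 4 (Why the matrix becomes indefinite).** Let $Z$ and $\zeta$ be independent standard normal variables, and suppose two standardized moments converge to $(Z,\ \zeta+\tau(Z^2-1)/\sqrt2)$. The corrected matrix then has the limit

$$
\begin{pmatrix}1&\sqrt2\tau Z\\ \sqrt2\tau Z&1+2\tau^2Z^2-\tau^2\end{pmatrix}.
$$

This is unbiased for the covariance matrix, but its determinant is always $1-\tau^2$. Inversion removes the jackknife's excess $2\tau^2Z^2$ by regression on the first moment, while the correction $-\tau^2$ remains.

### 3.3. A Recentered Test

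The limit (4) shows three defects: the bias $\beta$, the subtraction of $\Delta$, and minimization over a curved surface. The following statistic avoids all three.

Let $\widetilde\eta$ minimize a quadratic form in $\widehat\theta-\theta(\eta)$ over $\Upsilon$, with a weight matrix that converges in probability to a positive definite limit. Let $C(\eta)$ be a $k\times m$ matrix, continuous near $\eta_0$, with $C(\eta)^\top G(\eta)=0$. With $\widetilde C=C(\widetilde\eta)$, define

$$
z_n=\widetilde C^\top\Big\{\widehat\theta-\theta(\widetilde\eta)+\frac{\beta(\widetilde\eta)}n\Big\},\qquad
T_n^*=z_n^\top\big\{\widetilde C^\top\Omega_n^c(\widetilde\eta)\widetilde C\big\}^{-1}z_n .
$$

**Theorem 4.** Suppose Assumptions A and B hold and $C(\eta_0)^\top\Sigma_2C(\eta_0)$ is nonsingular. Then $T_n^*\xrightarrow{d}\chi^2_m$.

When $r=2$, the columns of $C$ may be a basis of $\ker G(\eta)^\top$, so all $k-q$ restrictions are tested. The statistic needs neither leave-out counts nor estimated labels. It can be computed from the unnormalized moments and the fitted probabilities $\rho\widetilde S$.

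## 4. Numerical Example

For $K=2$, MO discuss the $(1,l)$- and $(2,l)$-wheels with $l=1,2,3$. The $(2,1)$- and $(1,2)$-wheels coincide, so $k=5$ and $q=4$. Put $\nu_a=\sum_bS_{ab}\pi_b$ and $\mu_a=\sum_bS_{ab}\pi_b\nu_b$. With expectations over a random block,

$$
\theta=(\mathbb E\nu,\ \mathbb E\nu^2,\ \mathbb E\nu^3,\ \mathbb E\mu^2,\ \mathbb E\mu^3)^\top,\qquad \mathbb E\mu=\mathbb E\nu^2 .
$$

Up to scale, their simulation design is $\pi=(1/2,1/2)$, $S_{11}=6$, and $S_{12}=S_{22}=4$. Thus $\nu=(5,4)$ and $\mu=(23,18)$.

Label the blocks so that $\nu_1\ge\nu_2$. The first three moments determine $(\pi,\nu)$. The fourth leaves $\mu=(23,18)$ or $(18,23)$, and the latter would require $S_{11}=-4$. These steps give a locally smooth inverse, so the identification and rank conditions of Assumption B hold.

Let $\Phi$ be the cubic with $\Phi(5)=1$, $\Phi(4)=0$, and zero derivative at both points. Let $\Psi$ be the analogous cubic for $23$ and $18$. Define $u$ by $u^\top\theta=\mathbb E\Phi(\nu)-\mathbb E\Psi(\mu)+\text{constant}$. This function has zero gradient at $\eta_0$, so $u$ spans $N_2$.

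For a two-star with center in block $a$ and ends in blocks $a',a''$, the kernel in direction $u$ is

$$
\tfrac12\{\Phi''(\nu_a)-\Psi''(\mu_a)\nu_{a'}\nu_{a''}\}=\mp3(1-\nu_{a'}\nu_{a''}/25).
$$

This gives $u^\top\Sigma_2u=16.5312$. The derivatives of $\nu$ and $\mu$ in $\pi_1$ are $(2,0)$ and $(20,8)$. Hence the second derivative of $u^\top\theta$ in $\pi_1$ is $-12+40.32=28.32$, and $u^\top\Delta u=28.32^2/32=25.0632$.

It follows that $\gamma=r=2$ and $\alpha_*\approx0.6596$. The expected degree is asymptotically $4.5d$, so its critical value is about $3.65\sqrt n$. At a fraction $\tau<1$ of this value, (4) becomes

$$
\min_{y\in\mathbb R}\Big[y^2+\frac{\{\zeta-\tau(1+y^2)/\sqrt2\}^2}{1-\tau^2}\Big],\qquad\zeta\sim N(0,1).
$$

Table 1 is computed from this limit and Theorem 4, not from simulation.

**Table 1.** Limiting null rejection probabilities at nominal level 0.05.

| $\tau$ | $0$ | $0.5$ | $0.8$ | $\uparrow1$ | $>1$ |
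|---|---|---|---|---|---|
| $T_n$ | 0.05 | 0.10 | 0.27 | 0.76 | undefined |
| $T_n^*$ | 0.05 | 0.05 | 0.05 | 0.05 | 0.05 |

Degrees of order $\sqrt n$ occur in practice. MO's densest simulation has expected degree about $2\sqrt n$, and their four Facebook networks have average degrees between $1.0\sqrt n$ and $1.6\sqrt n$.

## 5. Conclusion

With several network moments, the usual Gaussian theory holds exactly when connected subgraphs dominate the variance in every direction. For trees this is an explicit upper bound on the degree, and overidentified block model tests can violate it well inside the sparse range.

We have proved that the bound is necessary for the Chi-squared limit itself only under the curvature condition of Theorem 2(ii). Necessity without that condition is left open, as are induced counts, unbounded graphons, and the boundary case $\alpha=\alpha_*$.

## Appendix: Proofs

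### A.1. Proof of Proposition 1

Expand $\prod(w+\epsilon)$ over the edges of $R_j$. In the term where the edge set $E$ carries the factors $\epsilon$, write the identity as integration plus centering in each variable not incident to $E$. The resulting terms are indexed by subgraphs of $R_j$, and the empty subgraph gives $\theta_j$. Averaging over injections yields (2).

Two summands are uncorrelated unless their images have the same edges and the same isolated vertices. The variance formula follows from $\mathbb E[\epsilon_{ij}^2\mid\xi]=\rho^{-1}w(1-\rho w)$.

Given $u\ne0$, choose $R_j$ with the most edges among those with $u_j\ne0$. Then $u^\top f_{R_j}=u_j$, so $u^\top\Omega_n^cu>0$. ∎

### A.2. Three Lemmas

Let $\bar U(H,f)=U(H,f)/\sigma_H$. Let $\bar U_i(H,f)$ be the part of this sum whose injections cover vertex $i$.

For each connected $F$, let $\mathcal I(F,\cdot)$ be a centered Gaussian process with covariance

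$$
\mathbb E\,\mathcal I(F,f)\mathcal I(F,\tilde f)=\sum_{\psi\in\mathrm{Aut}(F)}\int f\cdot(\tilde f\circ\psi)\prod_{E(F)}w .
$$

Take these processes independent for nonisomorphic $F$.

The Wick product $\diamond$ of variables in Wiener chaoses $m$ and $m'$ is the projection of their product on chaos $m+m'$. It is extended bilinearly. For $H$ with components $F_1,\dots,F_c$, set

$$
\mathcal I(H,f_1\otimes\dots\otimes f_c)=\mathcal I(F_1,f_1)\diamond\dots\diamond\mathcal I(F_c,f_c),
$$

and extend by linearity and $L^2$ continuity. Then $\mathcal I(H,f)$ lies in chaos $c(H)$, and disjoint unions correspond to Wick products. We use the standard diagram and product formulas (Janson 1997, Chapters 3 and 7).

**Lemma 1.** Consider finitely many graphs, each of whose components is a subgraph of a motif, together with kernels for them.

(i) The variables $\bar U(H,f)$ converge jointly in distribution to $\mathcal I(H,f)$.

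(ii) $\sum_i\mathbb E\bar U_i(H,f)^2=O(1)$ and $\sum_i\mathbb E\bar U_i(H,f)^4\to0$.

(iii) Let $F$ be connected. In probability, $\sum_i\bar U_i(F,f)\bar U_i(H,\tilde f)$ tends to $v(F)\,\mathbb E\,\mathcal I(F,f)\mathcal I(F,\tilde f)$ if $H=F$. It tends to zero if no component of $H$ is isomorphic to $F$.

*Proof.* Expand a joint moment of the $\bar U$'s. Each term embeds the components $F_1,\dots,F_h$ of all the factors, and there are finitely many patterns of overlap. Let $m(x)$ be the number of components covering a vertex or edge $x$ of their union.

A term has mean zero if an edge, or an isolated vertex of a factor, is covered only once. We may therefore assume that $m(x)\ge2$ everywhere. Since $|\mathbb E[\epsilon_{ij}^m\mid\xi]|=O(\rho^{1-m})$, a pattern contributes at most a constant times

$$
\prod_{\text{vertices}}n^{1-m(x)/2}\prod_{\text{edges}}\rho^{1-m(x)/2}
=\exp\Big\{\sum_{l=1}^h\int_0^1\log\sigma_{F_l(t)}\,dt\Big\}.\tag{5}
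$$

Here $F_l(t)$ consists of the vertices and edges of $F_l$ with $1-2/m(x)>t$, and $\sigma_\emptyset=1$. It is a subgraph, because an endpoint is covered at least as often as its edge. By Assumption A(ii), (5) tends to zero if some $m(x)\ge3$.

Suppose instead that all multiplicities equal two. Two components sharing a vertex must then share all their edges at that vertex, so by connectedness they have the same image. The surviving patterns are thus perfect matchings of isomorphic components from different factors. For product kernels, their limits sum to the diagram formula for Wick products.

All joint moments therefore converge for product kernels. This gives joint normality for connected graphs. It also shows that the difference between $\bar U(H,\otimes_lf_l)$ and the corresponding Wick polynomial in the $\bar U(F_l,f_l)$ has second moment tending to zero. General kernels follow by approximation, since $\mathbb E\bar U(H,f)^2=O(\|f\|_2^2)$. This proves (i).

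The first sum in (ii) equals $v(H)\mathbb E\bar U(H,f)^2$. The second contains only patterns with a vertex of multiplicity four.

The sum in (iii) weights each pair of injections by its number of common vertices. In its first two moments, a surviving pattern must match each copy of $F$ to a component of its own partner $H$. If there is no such component, both moments tend to zero. If $H=F$, they tend to the stated constant and its square. ∎

The next lemma identifies $\widetilde\Omega$, up to negligible terms, with a square minus a sum over disjoint pairs. That form of variance estimator is familiar for U-statistics (Wang and Lindsay 2014).

**Lemma 2.** Let $L_n$ be nonrandom matrices of fixed size such that $\sigma_HL_nf_H\to g_H$ in $L^2$ for every $H$. Put $g=\sum_H\mathcal I(H,g_H)$ and $y_i=L_n(V_i-\widehat\theta)/n$. Then

$$
\big(L_n(\widehat\theta-\theta),\ L_n\widetilde\Omega L_n^\top\big)\xrightarrow{d}\big(g,\ gg^\top-g\diamond g^\top\big),\tag{6}
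$$

$$
\sum_i\Big|y_i-\sum_H\bar U_i(H,g_H)\Big|^2\xrightarrow{p}0,\qquad\max_i|y_i|\xrightarrow{p}0.\tag{7}
$$

*Proof.* Write (2) as $\sum_JX_J$, where $X_J$ collects the summands with vertex set $J$. These variables are uncorrelated, and

$$
\widehat\theta_{-D}-\theta=\sum_{J\cap D=\emptyset}\frac{(n)_{|J|}}{(n-|D|)_{|J|}}X_J .
$$

For $|I|\ge2$, it follows that $M_I/n=\sum_Ja_n(|J|,|I\setminus J|)X_J$, where

$$
a_n(s,m)=\frac{(n)_s}n\sum_{l=0}^m(-1)^l\binom ml\frac{n-l}{(n-l)_s}.
$$

For $I=\{i\}$, the same formula gives $(V_i-\theta)/n$. We have $a_n(s,0)=1$. For $m\ge1$ we have $a_n(1,m)=0$ and $a_n(s,m)=O(n^{-m})$, because the sum is an $m$th difference of a rational function of degree $1-s$.

Let $W_{ss'l}$ be the sum of $X_JX_{J'}^\top$ over $|J|=s$, $|J'|=s'$, and $|J\cap J'|=l$. For $t\ge2$,

$$
\frac1{n^2}\sum_{|I|=t}M_IM_I^\top=\sum_{s,s'\ge2}\sum_l\Big\{\binom lt+O(n^{-1})\Big\}W_{ss'l},\tag{8}
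$$

with nonrandom scalar coefficients. Indeed, the sets $I\subseteq J\cap J'$ contribute $\binom lt$. Each element of $I$ in exactly one of $J,J'$ costs a factor $O(n^{-1})$. Each element outside both has $O(n)$ choices and costs $O(n^{-2})$.

Also $\widehat\Omega=n^{-2}\sum_i(V_i-\theta)(V_i-\theta)^\top-n^{-1}(\widehat\theta-\theta)(\widehat\theta-\theta)^\top$. So $\widehat\Omega$ has the expansion (8) with $t=1$ and $s,s'\ge1$. The alternating sum gives

$$
\widetilde\Omega=\sum_{s,s',l}\{\mathbb I(l\ge1)+O(n^{-1})\}W_{ss'l}.
$$

To bound the errors, put $X_{I,s}=\sum_{J\supseteq I,|J|=s}X_J$. For every $t\ge0$,

$$
\sum_l\binom ltW_{ss'l}=\sum_{|I|=t}X_{I,s}X_{I,s'}^\top,\qquad
\sum_{|I|=t}\mathbb V(X_{I,s})=\binom st\mathbb V(X_{\emptyset,s}).
$$

Cauchy–Schwarz and binomial inversion yield, uniformly in $u$ and $\tilde u$,

$$
\mathbb E|u^\top W_{ss'l}\tilde u|=O\big(\{\mathbb V(u^\top X_{\emptyset,s})\,\mathbb V(\tilde u^\top X_{\emptyset,s'})\}^{1/2}\big).\tag{9}
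$$

Hence $L_nW_{ss'l}L_n^\top=O_p(1)$, and the $O(n^{-1})$ terms are negligible. The main term is

$$
(\widehat\theta-\theta)(\widehat\theta-\theta)^\top-\sum_{H,H'}\frac{(n)_{v(H)+v(H')}}{(n)_{v(H)}(n)_{v(H')}}\,U(H\sqcup H',f_H\otimes f_{H'}^\top).
$$

Lemma 1(i) now gives (6). Finally,

$$
y_i=\sum_H\frac{n-1}{n-v(H)}\Big\{\bar U_i(H,\sigma_HL_nf_H)-\frac{v(H)}n\bar U(H,\sigma_HL_nf_H)\Big\},
$$

so Lemma 1(ii) gives (7). ∎

Let $\mathcal W(\vartheta)=(\widehat\theta-\vartheta)^\top\widetilde\Omega^{-1}(\widehat\theta-\vartheta)$, with $\mathcal W=\infty$ if $\widetilde\Omega$ is not positive definite.

**Lemma 3.** In Lemma 2, suppose that $L_n$ is invertible and $(L_n\widehat\Omega L_n^\top)^{-1}=O_p(1)$. Then, for each $t<\infty$,

$$
\sup_\vartheta|\ell_m(\vartheta)\wedge t-\mathcal W(\vartheta)\wedge t|\xrightarrow{p}0 .
$$

*Proof.* The vectors $Y_i=\widehat\Omega^{-1/2}(V_i-\widehat\theta)/n$ satisfy $\sum Y_i=0$ and $\sum Y_iY_i^\top=I_k$. By (7), $\max|Y_i|=o_p(1)$. We have $\ell_m(\vartheta)=\Lambda(\widetilde\Omega^{-1/2}(\widehat\theta-\vartheta))$, where

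$$
\Lambda(y)=2\sup_\lambda\sum_i\log\{1+\lambda^\top(Y_i+y/n)\}.
$$

The sum equals $\lambda^\top y-|\lambda|^2/2+o_p(1)$ uniformly on bounded sets. Concavity in $\lambda$ gives $\Lambda(y)=|y|^2+o_p(1)$ uniformly on bounded sets.

The primal form of empirical likelihood shows that $\Lambda$ is convex, with minimum $\Lambda(0)=0$. It is therefore nondecreasing along rays, which handles $|y|^2>t+1$. ∎

### A.3. Proof of Theorem 1

Take $L_n=\Omega_n^{-1/2}$. Each sequence $\sigma_HL_nf_H$ is bounded in a fixed finite-dimensional space. Thus every subsequence has a further subsequence to which Lemma 2 applies, with $\mathbb Egg^\top=I_k$. Condition (a) holds exactly when every such limit $g$ lies in the first chaos.

In that case, $g\sim N(0,I_k)$ and $gg^\top-g\diamond g^\top=I_k$, which gives (b) and (c). By (7) and Lemma 1(iii),

$$
L_n\widehat\Omega L_n^\top\xrightarrow{p}\sum_{F\text{ connected}}v(F)\,\mathbb V\{\mathcal I(F,g_F)\}\succeq I_k .
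$$

Lemma 3 then gives the Chi-squared limit.

If (a) fails, some coordinate $y$ of some limit $g$ has highest chaos of order $m\ge2$. Such a variable satisfies $\mathbb P(|y|>t)\ge\exp(-Ct^{2/m})$ for some $C$ and all large $t$ (Janson 1997, Theorem 6.12). It is not Gaussian, so (b) fails.

Identify the top chaos of $y$ with a nonzero homogeneous polynomial $h$ of degree $m$ on the underlying Hilbert space. By the product formula, the component of $y^2-y\diamond y$ in chaos $2m-2$ corresponds to $|\nabla h|^2$, which is nonzero. The limit in (6) is therefore random, and (c) fails. ∎

### A.4. Proof of Theorem 2

(i) Put

$$
L_n=\sum_{j=0}^r\sqrt{nd^j}\,P_j.\tag{10}
$$

If $F$ is a tree with fewer than $j$ edges, then $P_jf_F=0$. Along subsequences with $d\to\infty$, it follows that $L_n\Omega_n^cL_n\to\sum_jP_j\Sigma_jP_j$. This limit is positive definite by the definition of the $N_j$. If $d$ has a finite positive limit, the limit is positive definite by Proposition 1.

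Hence $\kappa_n\to0$ if and only if $\sigma_HL_nf_H\to0$ for every disconnected $H$. For $f_H\ne0$,

$$
\|\sigma_HL_nf_H\|_2^2\asymp n^{1-c(H)}d^{\,j(H)-e(H)}.\tag{11}
$$

Since $d/n\to0$ and $\liminf d>0$, this proves (i).

(ii) Sufficiency follows from (i). For necessity, pass to a subsequence with $d^\gamma/n\to\alpha\in(0,\infty]$. Choose $u$ in the range of $P_\gamma$ with $u^\top b\ne0$. Let $\omega_l$ be the eigenvalues of the kernel $u^\top b$, and put $s^2=u^\top\Sigma_\gamma u/\alpha$.

Apply Lemma 2 to the single row $nu^\top$. Only $H_{00}$ and the trees with $\gamma$ edges can survive. Thus, jointly,

$$
nu^\top(\widehat\theta-\theta)\xrightarrow{d}sZ_0+\sum_l\omega_l(Z_l^2-1),\qquad
n^2u^\top\widetilde\Omega u\xrightarrow{d}s^2+\sum_l\omega_l^2(4Z_l^2-2),
$$

where $Z_0,Z_1,\dots$ are independent standard normal variables.

Put $\delta=\sum_l\omega_l^2>0$. On an event of probability $p_0>0$, independent of $Z_0$, the second series is below $-\delta$ and the first is bounded in absolute value by a constant $C$. If $\alpha=\infty$, then $s=0$. This proves the assertion about negative eigenvalues and rules out a Chi-squared limit.

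Let $\alpha<\infty$. The inequality $\{u^\top(\widehat\theta-\theta)\}^2>t\,u^\top\widetilde\Omega u$ implies $\mathcal W(\theta)>t$. Therefore

$$
\liminf\mathbb P\{\mathcal W(\theta)>t\}\ge p_0\,\mathbb P\Big\{s|Z_0|>C+\sqrt{t(s^2-\delta)_+}\Big\}.
$$

For large $t$, the right side exceeds $\mathbb P(\chi_k^2>t-1)$. It remains to check that Lemma 3 applies.

By (11), Lemma 2 applies to (10) along a further subsequence. In the range of $P_j$, the surviving trees have exactly $j$ edges. The surviving disconnected forests have fewer than $j$ edges. Put

$$
y_i^0=\sum_j\ \sum_{F\text{ tree},\ e(F)=j}\bar U_i(F,P_jf_F),\qquad \mathcal M=\sum_iy_i^0y_i^\top .
$$

By (7) and Lemma 1, $\mathcal M=O_p(1)$ and

$$
P_j\mathcal MP_j\xrightarrow{p}(j+1)P_j\Sigma_jP_j,\qquad P_j\mathcal MP_{j'}\xrightarrow{p}0\quad(j'<j).
$$

So $\mathcal M$ is asymptotically block triangular with invertible diagonal blocks, and $\mathcal M^{-1}=O_p(1)$. For every $x$,

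$$
|\mathcal Mx|^2\le\Big(\sum_i|y_i^0|^2\Big)\,x^\top L_n\widehat\Omega L_nx .
$$

The first factor is $O_p(1)$, so $(L_n\widehat\Omega L_n)^{-1}=O_p(1)$, as required. ∎

### A.5. Proofs of the Corollaries

*Corollary 1.* Since $\nu\equiv1$, the single-vertex kernel vanishes, and each subpath contributes the constant one. The kernel of the path with $m\ge1$ edges is therefore the vector $a_m=((j-m+1)_+)_{j\le k}$.

The vectors $a_1,\dots,a_k$ are linearly independent. Hence $r=k$, and $N_k$ is spanned by the vector $u$ with $u^\top a_m=\mathbb I(m=k)$.

Pairs of vertices at distance $m$ are also counted by $a_m$. Each contributes to $b$ the $m$th operator power of $w-1$. Thus $u^\top b$ is the $k$th power, and

$$
u^\top\Delta u=2\sum_l\lambda_l^{2k}>0,\qquad u^\top\Sigma_ku=2 .
$$

Theorem 2(ii) applies with $\gamma=k$. ∎

*Corollary 2.* Associate with $u$ the polynomial $\Phi(t)=\sum_ju_jt^j$. In direction $u$, the tree kernels are as follows:

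- for a vertex, the centered version of $\Phi(\nu(x))+\int w(x,y)\Phi'(\nu(y))\,dy$;
- for an edge, $\{\Phi'(\nu(x))+\Phi'(\nu(y))\}/2$;
- for a star with $j\ge2$ edges and hub $x$, $\Phi^{(j)}(\nu(x))/j!$.

So, for $j\ge2$, we have $u\in N_j$ exactly when $\Phi(\nu)$ is constant and $\Phi'(\nu)=\dots=\Phi^{(j-1)}(\nu)=0$ almost everywhere.

If $\nu$ takes more than $k/2$ values, then $N_2=\{0\}$ and $\gamma=1$. If $w$ is constant, all kernels with isolated vertices vanish, and again $\gamma=1$.

In the remaining case, let $H$ be disconnected, with $e$ edges and $m$ isolated vertices. If $e\ge1$, every term of $u^\top f_H$ contains a factor $\Phi^{(e+m)}(\nu)$. If $e=0$, every term contains $\Phi^{(m)}(\nu)$ or $\Phi^{(m-1)}(\nu)$. Hence $j(H)\le e+m$, and (3) gives $\gamma\le2$.

Now take $\Phi(t)=\prod_a(t-\nu_a)^2$ minus its constant term, with the product over the distinct values of $\nu$. Then $u\in N_2$, $\Phi''(\nu)>0$, and

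$$
u^\top b(y,y')=\tfrac12\int\Phi''(\nu(x))\{w(x,y)-\nu(x)\}\{w(x,y')-\nu(x)\}\,dx .
$$

This kernel is positive semidefinite. It has positive trace because $w$ is symmetric and not constant. Thus $\gamma=j(H_{00})=2$, and Theorem 2 applies. ∎

### A.6. Proof of Theorem 3

Let $H_0$, $H_1$, and $H_2$ be the vertex, the edge, and the two-star. Write $G=(G_\pi,G_S)$ in the coordinates of Section 3.2. Define $x_i$ so that $\pi_0+\Pi x_i$ is the indicator vector of the block of $i$. The $x_i$ are iid, with mean zero and identity covariance.

Differentiating the polynomial $\theta(\eta)$ gives

$$
f_{H_0}(\xi_i)=G_\pi x_i,\qquad b(\xi_i,\xi_j)=B(x_i,x_j),\qquad G_S\delta=\sum_{a,a'}\pi_{0a}\pi_{0a'}f_{H_1}(a,a')\delta_{aa'}.\tag{12}
$$

Thus $P_0$ projects onto the range of $G_\pi$, and $P_0+P_1$ onto the range of $G$. In particular, $N_2=\ker G^\top$, and $P_1G_S$ is a bijection onto the range of $P_1$. Let $Z\sim N(0,I_{K-1})$ be the limit of $n^{-1/2}\sum x_i$. Then $\mathcal I(H_{00},b)=B(Z,Z)-\beta$.

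*Part (ii).* Pass to a subsequence with $d^j/n\to\alpha\le\infty$. Apply Lemma 2 to the matrix that stacks $\sqrt n\,G_\pi^+$ and $nu^\top$. The limit $g$ consists of $Z$ and the sum of $u^\top\{B(Z,Z)-\beta\}$ and an independent normal variable with variance $u^\top\Sigma_ju/\alpha$.

Let $z$ be the gradient of $u^\top B(Z,Z)$ in $Z$. The limiting matrix in (6) is

$$
\begin{pmatrix}I_{K-1}&z\\ z^\top&|z|^2+u^\top\Sigma_ju/\alpha-u^\top\Delta u\end{pmatrix}.
$$

Its determinant is the negative constant $u^\top\Sigma_ju/\alpha-u^\top\Delta u$. This proves (ii).

*Localization for (i) and (iii).* Use $L_n$ from (10). Lemma 3 applies, by A.3 and A.4. Suppose that $L_n\widetilde\Omega L_n$ has an almost surely positive definite limit. Then $T_n=\min_\eta\mathcal W(\theta(\eta))+o_p(1)$, and a minimizer of $\mathcal W(\theta(\eta))$ satisfies $L_n\{\theta(\eta)-\theta\}=O_p(1)$.

Assumption B first gives $\eta-\eta_0=O_p(n^{-1/2})$. Applying $P_1$ to a Taylor expansion then gives $S-S_0=O_p((nd)^{-1/2})$. It therefore suffices to find the limit, uniformly over bounded $(x,\delta)$, at

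$$
\pi=\pi_0+\Pi x/\sqrt n,\qquad S=S_0+\delta/\sqrt{nd}.
$$

*Part (i).* Pass to a subsequence on which $d$ converges in $(0,\infty]$. Equation (2) is an algebraic identity in the labels and edges. Taking its expectation under $\eta$ gives

$$
\theta(\eta)-\theta=\sum_H\ \sum_{a\in\{1,\dots,K\}^{V(H)}}f_H(a)\prod_{s\in V(H)}\pi_{a_s}\prod_{st\in E(H)}(S-S_0)_{a_sa_t}.
$$

At each isolated vertex, centering allows us to replace $\pi$ by $\pi-\pi_0$. If $H$ has $m$ isolated vertices, its term multiplied by $L_n$ is consequently

$$
O\big(\|\sigma_HL_nf_H\|_2\;n^{-\{m+e(H)-c(H)\}/2}\big).
$$

Since $m+e(H)\ge c(H)$, this tends to zero for disconnected $H$, by (11). It also tends to zero for trees with at least two edges. Hence

$$
L_n\{\theta(\eta)-\theta\}=G_\pi x+(P_1+d^{-1/2}P_0)G_S\delta+o(1).
$$

The limiting linear map has rank $q$. By Theorems 1 and 2, $L_n(\widehat\theta-\theta)$ has a nonsingular normal limit, whose covariance is the limit of $L_n\widetilde\Omega L_n$. The minimum therefore converges to $\chi^2_{k-q}$.

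*Part (iii).* Now $\|L_n\|=O(n)$ and $d\to\infty$, so $H_{00}$ is the only disconnected graph that survives. Lemma 2 holds with

$$
g=G_\pi Z+\sum_{j=1}^r\zeta_j+\sqrt\alpha\,P_r\{B(Z,Z)-\beta\},
$$

where $Z$ and the $\zeta_j\sim N(0,P_j\Sigma_jP_j)$ are independent. With $\mathcal Jy=G_\pi y+2\sqrt\alpha\,P_rB(y,Z)$, the limiting matrix is

$$
\mathcal V=\mathcal J\mathcal J^\top+\sum_{j\ge1}P_j\Sigma_jP_j-\alpha P_r\Delta P_r .
$$

Let $\mathcal A$ be the invertible linear map that sends $\mathcal Jy$ to $G_\pi y$ and fixes the ranges of $P_1,\dots,P_r$ pointwise. Then

$$
\mathcal A\mathcal V\mathcal A^\top=G_\pi G_\pi^\top+\sum_{j\ge1}P_j\Sigma_jP_j-\alpha P_r\Delta P_r .
$$

This matrix is nonrandom and block diagonal. It is positive definite because $\alpha<\alpha_*$.

Taylor expansion shows that $L_n\{\theta(\eta)-\theta\}$ tends to $G_\pi x+P_1G_S\delta+\sqrt\alpha P_rB(x,x)$. Subtract this from $g$, put $y=Z-x$, and apply $\mathcal A$. Since $B(Z,Z)-B(x,x)-2B(y,Z)=-B(y,y)$, the result is

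$$
G_\pi y+(\zeta_1-P_1G_S\delta)+\sum_{j=2}^{r}\zeta_j-\sqrt\alpha\,P_r\{B(y,y)+\beta\}.
$$

The first block contributes $|y|^2$ to the quadratic form. Minimization over $\delta$ removes the second. The blocks $2\le j<r$ give an independent Chi-squared variable with $k-q-\dim N_r$ degrees of freedom. The last block gives the remaining term in (4). ∎

### A.7. Proof of Remark 2

The terms omitted from entry $(j,h)$ have $t>p_j\wedge p_h$. For these terms, $\binom lt=0$ in (8) whenever that entry of $W_{ss'l}$ is nonzero. Only $s,s'\ge2$ occur, and $\mathbb V(X_{\emptyset,s})=O(1/(nd))$ for such $s$. By (9), the omitted terms are $O_p(n^{-2}d^{-1})$.

When $\gamma=r$, each normalization used for the assertions in Remark 2 satisfies either $\|L_n\|=o(n)$, or $\|L_n\|=O(n)$ with $d\to\infty$. Thus (6), and the arguments based on it, are unchanged. ∎

### A.8. Proof of Theorem 4

Assumption B gives $\widetilde\eta-\eta_0=O_p(n^{-1/2})$. Since $\widetilde C^\top G(\widetilde\eta)=0$,

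$$
\widetilde C^\top\{\theta(\eta)-\theta(\widetilde\eta)\}=O_p(|\eta-\widetilde\eta|^2)\tag{13}
$$

uniformly in $\eta\in\Upsilon$. Along subsequences with bounded $d$, it follows that $z_n=C(\eta_0)^\top(\widehat\theta-\theta)+o_p(n^{-1/2})$. Theorems 1 and 2 then give the result.

Suppose that $d\to\infty$, and put $s_n=n^{-1/2}d^{-1}$. Note that $n^{-1}d^{-1/2}=s_n\sqrt\rho=o(s_n)$.

Let $\bar x=n^{-1}\sum x_i$. By (12), $U_{H_0}=G_\pi\bar x$ and $U_{H_1}=G_S\bar\delta$ for a symmetric matrix $\bar\delta=O_p((nd)^{-1/2})$. Set $\eta^\circ=(\pi_0+\Pi\bar x,\ S_0+\bar\delta)$. Then

$$
\theta(\eta^\circ)=\theta+U_{H_0}+U_{H_1}+B(\bar x,\bar x)+O_p(n^{-1}d^{-1/2}),
$$

$$
U_{H_{00}}=B(\bar x,\bar x)-\beta/n+O_p(n^{-3/2}).
$$

Apart from $U_{H_2}$, all the remaining terms of (2) are $o_p(s_n)$. Therefore

$$
\widehat\theta-\theta(\eta^\circ)+\beta/n=U_{H_2}+o_p(s_n).
$$

The definition of $\widetilde\eta$ and the rank condition now imply $\widetilde\eta-\eta^\circ=O_p(s_n+n^{-1})$. Apply (13) at $\eta^\circ$, and use $\beta(\widetilde\eta)-\beta=O_p(n^{-1/2})$. This gives

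$$
z_n=C(\eta_0)^\top U_{H_2}+o_p(s_n).
$$

By Lemma 1, $z_n/s_n$ is asymptotically normal with covariance $C(\eta_0)^\top\Sigma_2C(\eta_0)$.

By (12), applied at $\widetilde\eta$, the matrix $\widetilde C^\top$ annihilates $\Sigma_0(\widetilde\eta)$ and $\Sigma_1(\widetilde\eta)$ exactly. Hence $s_n^{-2}\widetilde C^\top\Omega_n^c(\widetilde\eta)\widetilde C$ converges in probability to the same covariance matrix. ∎

## References

Andrews, I., and Mikusheva, A. (2016), "A Geometric Approach to Nonlinear Econometric Models," *Econometrica*, 84, 1249–1264.

Bhattacharya, B. B., Chatterjee, A., and Janson, S. (2023), "Fluctuations of Subgraph Counts in Graphon Based Random Graphs," *Combinatorics, Probability and Computing*, 32, 428–464.

Bickel, P. J., Chen, A., and Levina, E. (2011), "The Method of Moments and Degree Distributions for Network Models," *Annals of Statistics*, 39, 2280–2301.

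Chatterjee, A., Dan, S., and Bhattacharya, B. B. (2024), "Higher-Order Graphon Theory: Fluctuations, Degeneracies, and Inference," arXiv:2404.13822.

Chatterjee, S., Chatterjee, A., Chakraborty, A., and Bhattacharya, B. B. (2025), "Asymptotic Normality of Subgraph Counts in Sparse Inhomogeneous Random Graphs," arXiv:2512.12937.

Drton, M., and Xiao, H. (2016), "Wald Tests of Singular Hypotheses," *Bernoulli*, 22, 38–59.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *Annals of Statistics*, 9, 586–596.

Hladký, J., Pelekis, C., and Šileikis, M. (2021), "A Limit Theorem for Small Cliques in Inhomogeneous Random Graphs," *Journal of Graph Theory*, 97, 578–599.

Janson, S. (1994), *Orthogonal Decompositions and Functional Limit Theorems for Random Graph Statistics*, Memoirs of the American Mathematical Society, 111, no. 534.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge: Cambridge University Press.

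Janson, S., and Nowicki, K. (1991), "The Asymptotic Distributions of Generalized U-Statistics with Applications to Random Graphs," *Probability Theory and Related Fields*, 90, 341–375.

Jin, J., Ke, Z. T., Tang, J., and Wang, J. (2025), "Network Goodness-of-Fit for the Block-Model Family," arXiv:2502.08609.

Jing, B.-Y., Yuan, J., and Zhou, W. (2009), "Jackknife Empirical Likelihood," *Journal of the American Statistical Association*, 104, 1224–1232.

Lei, J. (2016), "A Goodness-of-Fit Test for Stochastic Block Models," *Annals of Statistics*, 44, 401–424.

Lin, Q., Lunde, R., and Sarkar, P. (2020), "On the Theoretical Properties of the Network Jackknife," *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 6105–6115.

Matsushita, Y., and Otsu, T. (2023), "Empirical Likelihood for Network Data," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2023.2250091.

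Mossel, E., Neeman, J., and Sly, A. (2018), "A Proof of the Block Model Threshold Conjecture," *Combinatorica*, 38, 665–708.

Wang, Q., and Lindsay, B. (2014), "Variance Estimation of a General U-Statistic with Application to Cross-Validation," *Statistica Sinica*, 24, 1117–1141.
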